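# Approximation in Stochastic Scheduling: Sublogarithmic Guarantees for Adaptive LP-based Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the non-preemptive scheduling of $n$ jobs with release dates on $m\ge2$ identical machines so as to minimize the expected total weighted completion time. Processing times are independent, with known distributions and finite means. Möhring, Schulz, and Uetz gave a policy whose performance guarantee is linear in an upper bound $\Delta$ on the squared coefficients of variation. We give a randomized polynomial-time policy with guarantee
$$O\big(\lambda^{1/m}e^{3\sqrt{\ln\lambda}}\big),\qquad \lambda=\log_2\big(16+\min\{\Delta,n/m\}\big).$$
This is $(\log\Delta)^{1/m+o(1)}$, and it is at most $(\log n)^{1/m+o(1)}$ however large the variances are. In particular, it is sublogarithmic for every number of machines, whereas policies with a fixed job order are known to lose a factor $\Omega(\log n)$ already on two machines. The proof combines a Poisson lower bound for arbitrary policies, a linear program that assigns jobs to phases, and prices that depend on the jobs in process.

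**Key words:** stochastic scheduling, approximation, adaptive policy, LP relaxation, heavy tails

## 1. INTRODUCTION

Linear programming gives good policies for stochastic machine scheduling as long as processing times vary little. When they vary much, the cost can be dominated by rare events in which every machine is occupied by a long job. This paper shows how a policy can limit the cost of such events by reacting to the jobs it sees in process.

*The model.* A set $J$ of $n$ jobs is to be processed without preemption on $m$ identical machines. Job $j$ has a weight $w_j$, a release date $r_j\ge0$, and a random processing time $p_j\ge0$ with finite mean $\mu_j>0$. The $p_j$ are independent, and their distributions are known. A *policy* decides over time which jobs to start. It may use what has been observed so far and its own random choices, and it may leave machines idle. Write $S_j$ and $C_j$ for start and completion times, and let
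$$Z=\inf\Big\{\sum_j w_jE[C_j]\Big\},$$
where the infimum ranges over all policies. Throughout, $\Delta\in[0,\infty]$ satisfies $\mathrm{Var}[p_j]\le\Delta\mu_j^2$ for all $j$.

*Related work.* The main theorem of Möhring, Schulz, and Uetz [1999, Theorem 4.1] gives the guarantee $3-\frac1m+\max\{1,\frac{m-1}{m}\Delta\}$ for this problem. For $m=1$ they obtain the guarantee 3 for arbitrary distributions. Schulz [2008] improved the parallel machine bound to $2+\Delta$. Without release dates, the bound for the WSEPT rule was improved by Jäger and Skutella [2018], and recently to $O(\sqrt\Delta)$ by von Aspern, Schulz, and Vairo [2026]. The latter authors list distribution-independent guarantees for the weighted problem as an open question.

Such guarantees are known for unit weights without release dates. Im, Moseley, and Pruhs [2015] achieve $O(\log^2n+m\log n)$ for arbitrary distributions. More is known for Bernoulli jobs, which take only one nonzero value [Gupta et al. 2023; Antoniadis et al. 2025]. For these, Hwang [2026] gives a quasi-polynomial approximation scheme and a polynomial-time $m$-approximation. He also shows that fixing the job order in advance costs a factor $\Omega(\log n)$ on two machines. In his example, a good policy reorders the jobs after seeing the first long one. Moseley, Pruhs, Uetz, and Zhou [2026] prove that computing the optimum is #P-hard.

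*Results.* Let $m\ge2$ and $\lambda=\log_2(16+\min\{\Delta,n/m\})$. We prove that a randomized polynomial-time policy has expected cost at most
$$O\big(\lambda^{1/m}e^{3\sqrt{\ln\lambda}}\big)\cdot Z$$
for arbitrary weights, release dates, and independent distributions with finite means (Theorem 4.1). The hidden constant is absolute. For fixed $m$, a deterministic policy achieves the same bound (Corollary 4.1).

Thus the polynomial dependence on $\Delta$ in the above results is replaced by $(\log\Delta)^{1/m+o(1)}$. Without any variance bound, the guarantee is $(\log n)^{1/m+o(1)}$. On two machines this lies below Hwang's lower bound, so no fixed job order can achieve it.

Our constants are large, and the earlier bounds remain better for small $\Delta$. We also do not improve on Hwang's results for unweighted Bernoulli jobs. Finally, our policy uses tail probabilities and truncated means, rather than only means and $\Delta$. Example 2.1 shows that some additional information is necessary.

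Several ingredients have precedents. Bounding the probability that long jobs block all machines is central to [Im et al. 2015]. Phases of geometrically growing length appear in [Hall et al. 1997], and time-indexed relaxations for stochastic jobs in [Skutella et al. 2016]. Our LP rounding follows Beck and Fiala [1981] and Karp et al. [1987]. The prices adapt the multiplicative potentials of online learning and load balancing [Littlestone 1988; Aspnes et al. 1997]. Lemma 2.1(c) is a form of an inequality of Bentkus [2004].

*Organization of the paper.* Section 2 fixes the computational model and collects facts about Poisson tails. Section 3 derives inequalities that hold for all policies. Section 4 constructs and analyzes our policy, and Section 5 concludes. The appendix proves the Poisson facts and deals with numerical precision.

## 2. APPROXIMATION WITH TAIL INFORMATION

An *$\alpha$-approximation* is a policy that can be computed and executed in polynomial time and has expected cost at most $\alpha Z$. The input consists of the rational numbers $w_j,r_j,\mu_j$ and the bound $\Delta$. We also assume that $\Pr[p_j>t]$ and $E[\min\{p_j,t\}]$ are rational and computable in polynomial time for rational $t$. This holds, for instance, if the distributions are given as finite lists.

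The following example, of the type used by Eberle et al. [2019], explains why we need more than means and $\Delta$.

**EXAMPLE 2.1.** *Let $m=2$, and take $n=k^2$ jobs of weight 1 released at time 0, with $k$ even. Of these, $k$ have length 1. The others have length $n^2$ with probability $n^{-2}$, and length 0 otherwise. All means are 1, and $\Delta=n^2$ is a valid bound.*

Start the two-point jobs first, without idling, and let $N$ be the number of them that are long. They start by time $n^2(N-1)^+$, which has expectation at most $1/2$. The unit jobs start at most $k$ time units after that bound. Hence $Z=O(n)$.

Now label the jobs at random, and consider a policy that knows only the means and $\Delta$. Its first $n/2$ starts include $k/2$ unit jobs in expectation. Each later job therefore has expected start time at least $(k/2-1)/2$. So this policy loses a factor $\Omega(\sqrt n)=\Omega(\Delta^{1/4})$. □

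We assume $2\le m<n$, since for $m\ge n$ every job can start at its release date. Jobs of weight zero can be appended at the end, so we take $w_j>0$. Time is scaled so that $\min_j\mu_j=1$. Simultaneous starts are made one after another, and even a job of length zero needs an idle machine. We write $w(B)=\sum_{j\in B}w_j$, and similarly $\mu(B)$. All constants in $O(\cdot)$ are absolute.

Let $K=2^L$ be the smallest power of two with $K\ge4\lambda$. Then
$$16\le K<8\lambda\qquad\text{and}\qquad 4^\lambda K^2\le2^K. \tag{1}$$

Let $\mathrm{Poi}(x)$ denote a Poisson variable with mean $x$, and put
$$G(x)=\Pr[\mathrm{Poi}(x)\ge m].$$
The following lemma is proved in Appendix A.

**LEMMA 2.1.**

(a) *$G$ is strictly increasing, $G(m)\ge\frac12$, and $G(x)\le\min\{x^m/m!,\ 2x^2/m^2\}$. Moreover, $G(x)\ge x^m/(e\,m!)$ for $x\le1$, and $G(x)\le e^{-(m-x)^2/(2m)}$ for $x\le m$.*

(b) *$G'/G$ is nonincreasing, and $G(\alpha x)\le\alpha^mG(x)$ for $\alpha\ge1$. If $x=m-u$ with $0<u<m$, then $xG'(x)/G(x)\le u-1+m/u$.*

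(c) *If $X$ is a sum of independent $[0,1]$-valued variables and $E[X]\le x$, then $\Pr[X\ge m]\le2e\,G(x)$.*

(d) *For every measurable $\nu:(0,\infty)\to[0,m+5]$ and every $\tau\in(0,\infty]$,*
$$\int_0^\tau G\Big(\frac1t\int_0^t\nu(s)\,ds\Big)dt\le O(1)\int_0^\tau G(\nu(t))\,dt .$$

For $X$ as in (c), we also use the standard bound $E[e^X]\le e^{(e-1)E[X]}$.

## 3. VALID INEQUALITIES FOR THE TAILS OF COMPLETION TIMES

Fix $T>0$. Call job $j$ *$T$-long* if $p_j>T$, and *$T$-short* otherwise. Let $J_T=\{j:\mu_j\le T/2\}$. The *hazard* of $j\in J_T$ is
$$h_j(T)=-\ln\Pr[p_j\le T].$$
It is nonincreasing in $T$, and Markov's inequality gives $h_j(T)\le\ln2$. For $B\subseteq J_T$, put $h_T(B)=\sum_{j\in B}h_j(T)$.

Job $j$ is $T$-long with probability $\Pr[\mathrm{Poi}(h_j(T))\ge1]\le h_j(T)$. Hence the number of $T$-long jobs in $B$ is stochastically dominated by $\mathrm{Poi}(h_T(B))$.

Sort $J_T$ by nondecreasing $h_j(T)/w_j$. Let $H_j(T)$ be the total hazard of the jobs up to and including $j$ in this order.

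**THEOREM 3.1.** *Every policy satisfies, for every $T>0$,*
$$\sum_{j\in J_T}w_j\,G(H_j(T))\le2\sum_{j\in J_T}w_j\Pr[C_j>T].$$

**PROOF.** We omit $T$ from the notation. Fix the random choices of the policy and the processing times outside $J_T$. The policy then selects the jobs of $J_T$ one after another, and each selection depends only on the lengths of jobs selected earlier.

For any such selection rule, let $Y_a$ be the total hazard of the short jobs selected before the $a$-th long job. If there are fewer than $a$ long jobs, all short jobs count, and we set $Y_0=0$. Put $g_a(x)=\Pr[\mathrm{Poi}(x)<a]$ for $x>0$, and $g_a(x)=1$ for $x\le0$. We claim that
$$\Pr[Y_a\ge x]\le g_a(x). \tag{2}$$

We use induction on the number of jobs. The claim is clear if there are no jobs, if $a=0$, or if $x\le0$. Otherwise, let the first job selected have hazard $h$. By induction,
$$\Pr[Y_a\ge x]\le e^{-h}g_a(x-h)+(1-e^{-h})\,g_{a-1}(x).$$
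Now $g_a(x)$ is the probability that a unit-rate Poisson process has fewer than $a$ points in $[0,x]$. Given that there is no point in $[0,h]$, this probability is $g_a(x-h)$. Given that the first point lies in $[0,h]$, it is at least $g_{a-1}(x)$. This proves (2).

Once $m$ long jobs have been started, no further job can start until one of them completes, which happens after time $T$. So the jobs of $J_T$ completed by time $T$ have total hazard at most $Y_m$. By the greedy solution of the fractional knapsack problem, their weight is at most that of $\{j:H_j-h_j\le Y_m\}$. With (2) we obtain
$$\sum_{j\in J_T}w_j\Pr[C_j>T]\ \ge\ \sum_{j\in J_T}w_j\Pr[Y_m<H_j-h_j]\ \ge\ \sum_{j\in J_T}w_j\,G(H_j-h_j).$$
Finally, $G(H_j)-G(H_j-h_j)\le\Pr[\mathrm{Poi}(h_j)\ge1]=\Pr[p_j>T]\le\Pr[C_j>T]$. □

Let $\ell^*$ be the least integer with $2^{\ell^*}\ge\max_jr_j+\mu(J)$. The *scales* are $T=2,4,\dots,2^{\ell^*+K}$. Define
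$$c_j(T)=\begin{cases}T\,G(H_j(T))&\text{if }j\in J_T,\\0&\text{otherwise,}\end{cases}\qquad\qquad d_j=r_j+\mu_j+\sum_Tc_j(T).$$

**COROLLARY 3.1.** *We have $\sum_jw_jd_j\le5Z$. Moreover, if $B\subseteq J_T$ and $c_j(T)\le y$ for all $j\in B$, where $y\ge0$, then $G(h_T(B))\le y/T$.*

**PROOF.** The first claim follows from Theorem 3.1, since $\sum_TT\Pr[C_j>T]\le2E[C_j]$ and $r_j+\mu_j\le E[C_j]$. For the second, note that $h_T(B)\le H_j(T)$ for the last job $j$ of $B$. □

## 4. SUBLOGARITHMIC PERFORMANCE GUARANTEES FOR AN ADAPTIVE POLICY

The policy works in phases $\ell=0,\dots,\ell^*$, and phase $\ell$ should take time about $2^\ell$. By Corollary 3.1, starting all jobs with $d_j\le2^\ell$ risks an expected delay of up to $2^\ell$ from each scale. About $K$ scales matter, so we cannot afford to start them all.

Each scale has a set of critical jobs whose postponement would make that scale harmless. We can postpone only a few of these sets in advance (Section 4.1). The remaining choices are made during execution, according to the scales for which the jobs in process are critical (Section 4.3).

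We say that there are *few machines* if $m\le K^2$, and *many machines* otherwise. Adaptivity is needed only for few machines.

### 4.1 Critical jobs

For $0\le\ell<\ell^*$, define
$$A_\ell=\{j:d_j\le2^\ell\},\qquad B_\ell=\{j\in A_\ell:d_j>2^\ell/K\},\qquad W_\ell=2^{-\ell}\sum_{j\in B_\ell}w_jd_j .$$
Each job lies in at most $L$ of the sets $B_\ell$, so
$$\sum_\ell2^\ell W_\ell\le5LZ. \tag{3}$$

The *window* of phase $\ell$ is $\mathcal T_\ell=\{2^{\ell+1},2^{\ell+2},\dots,2^{\ell+K}\}$. For $T\in\mathcal T_\ell$ we have $A_\ell\subseteq J_T$. Corollary 3.1 and Lemma 2.1(a) give
$$G(h_T(A_\ell))\le2^\ell/T\le\tfrac12,\qquad h_T(A_\ell)\le m. \tag{4}$$

Each $T\in\mathcal T_\ell$ receives the *allowance*
$$b_\ell(T)=\frac{2^\ell}K+\frac1{W_\ell}\sum_{j\in B_\ell}w_jc_j(T),$$
where the second term is 0 if $B_\ell=\emptyset$. This term sums to at most $2^\ell$ over the window. Hence
$$\sum_{T\in\mathcal T_\ell}b_\ell(T)\le2^{\ell+1}. \tag{5}$$

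Put $z_{j\ell}(T)=\max\{1,c_j(T)/b_\ell(T)\}$ for $j\in A_\ell$, and $z_{j\ell}(T)=1$ for all other jobs. The *critical* jobs are
$$R_\ell(T)=\{j:z_{j\ell}(T)>1\}\subseteq B_\ell .$$
The definition of $b_\ell(T)$ and Corollary 3.1 yield
$$\sum_{j\in R_\ell(T)}w_j\,z_{j\ell}(T)\le W_\ell, \tag{6}$$
$$G\big(h_T(\{j\in A_\ell:z_{j\ell}(T)\le z\})\big)\le z\,b_\ell(T)/T\qquad\text{for all }z\ge1. \tag{7}$$

Let $\tau_\ell$ be the smallest power of two with $\tau_\ell\ge2^\ell/G(1/K)$. Note that $\tau_\ell\ge2^{\ell+1}$.

**LEMMA 4.1.** *One can compute $V_\ell\subseteq A_\ell$ with $w(V_\ell)\le8LW_\ell$ such that*
$$G\big(h_T(A_\ell\setminus V_\ell)\big)\le e\,b_\ell(T)/T. \tag{8}$$
*For many machines this holds for all $T\in\mathcal T_\ell$. For few machines it holds for all $T\in\mathcal T_\ell$ with $T\le K^3\tau_\ell$.*

**PROOF.** Start with $V=\emptyset$, and define the *excess* of $T\in\mathcal T_\ell$ as
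$$h_T(A_\ell\setminus V)-h_T(A_\ell\setminus R_\ell(T)).$$
It is at most $h_T(R_\ell(T)\setminus V)$. Suppose that the largest excess is $\varepsilon>0$. Choose the largest scale $T$ with excess greater than $\varepsilon/2$, and add $R_\ell(T)$ to $V$. Hazards are nonincreasing in the scale, so the excess of every scale up to $T$ falls by at least $\varepsilon/2$. Larger scales already have excess at most $\varepsilon/2$. Thus one step halves the largest excess.

Let $V_\ell$ be the result of $8L$ steps, stopping earlier if no excess is positive. The weight bound follows from (6).

Fix $T$, and define $y$ by $G(y)=b_\ell(T)/T<1$. By (7) with $z=1$,
$$h_T(A_\ell\setminus V_\ell)\le y+\varepsilon_0K^{-8},\qquad\text{where }\varepsilon_0=\max_{T'\in\mathcal T_\ell}h_{T'}(R_\ell(T')).$$

*Few machines.* Here $\varepsilon_0\le m\le K^2$. For $T\le K^3\tau_\ell$ we have $G(y)\ge2^\ell/(K^4\tau_\ell)\ge G(1/K)/(2K^4)$. If $y\le1/K$, Lemma 2.1(a) gives $G(y)/G(1/K)\le e(Ky)^m\le e(Ky)^2$. In either case $y\ge K^{-3}/3$. By Lemma 2.1(b),
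$$G(y+K^{-6})\le(1+3K^{-3})^mG(y)\le e\,G(y).$$

*Many machines.* Let $\sigma=\sqrt{2Km}\le m/2$. Throughout the window, $b_\ell(T)/T\ge2^{-K}/K\ge2e^{-K}$. So Lemma 2.1(a) gives $y\ge m-\sigma$. For the same reason, and since $c_j(T')\le2^\ell\le T'/2$, every $j\in R_\ell(T')$ satisfies $m-\sigma\le H_j(T')\le m$. Individual hazards are at most 1, so $\varepsilon_0\le\sigma+1\le2\sigma$. By Lemma 2.1(b), $G'/G\le4\sigma/m$ on $[m-\sigma,\infty)$. Therefore
$$G(y+\varepsilon_0K^{-8})\le\exp\big(8\sigma^2/(mK^8)\big)\,G(y)\le e\,G(y).\qquad□$$

The *earliest phase* $\eta_j$ of job $j$ is the least $\ell\in\{0,\dots,\ell^*\}$ such that $j\in A_i\setminus V_i$ for all $\ell\le i<\ell^*$. Then $2^{\eta_j}\le2d_j+\sum_{\ell:j\in V_\ell}2^{\ell+1}$. Corollary 3.1, Lemma 4.1, and (3) give
$$\sum_jw_j2^{\eta_j}=O(L^2)\,Z. \tag{9}$$

### 4.2 An LP-based assignment of jobs to phases

A job of length $p$ assigned to phase $i$ places the following *load* on phase $\ell\ge i$:
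$$a_{i\ell}(p)=\begin{cases}\mathbf 1[p>2^\ell]&\text{if }i<\ell\text{ and there are many machines},\\ \min\{1,p/2^\ell\}&\text{otherwise.}\end{cases}$$
In both cases $\mathbf 1[p>2^\ell]\le a_{i\ell}(p)\le\min\{1,p/2^\ell\}$. Consider the following linear program in variables $x_{ji}\ge0$, $\eta_j\le i\le\ell^*$:
$$\begin{aligned}\text{minimize}\quad&\sum_{j,i}w_j2^ix_{ji}\\ \text{subject to}\quad&\sum_ix_{ji}=1&&(j\in J),\\ &\sum_j\sum_{i\le\ell}E[a_{i\ell}(p_j)]\,x_{ji}\le m+1&&(0\le\ell<\ell^*).\end{aligned} \tag{10}$$

**LEMMA 4.2.** *The optimum value of (10) is $O(L^2)Z$.*

**PROOF.** Consider any policy and any realization. We distribute each job $j$ over the phases in fractions $\xi_{ji}$, treating the jobs of each machine in their order of processing. Let
$$u_{j\ell}=\sum_{k}\sum_{i\le\ell}\xi_{ki}\,a_{i\ell}(p_k),$$
where $k$ ranges over the jobs that precede $j$ on its machine. Put $y_{j\ell}=1$ for $\ell<\eta_j$, put $y_{j\ell^*}=0$, and otherwise put
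$$y_{j\ell}=\max_{\ell\le i<\ell^*}(u_{ji}-1/m)^+ .$$
Set $\xi_{ji}=y_{j,i-1}-y_{ji}$.

By induction, the load of each machine in each phase stays at most $1+1/m$. Indeed, this bound implies that $y_{j\ell}\in[0,1]$ is nonincreasing in $\ell$, so $\xi_j$ is a probability vector. Job $j$ then adds at most $1-y_{j\ell}\le1+1/m-u_{j\ell}$ to the load in phase $\ell$.

The vector $\xi_j$ is determined when $j$ starts, so it is independent of $p_j$. Summing over the machines and taking expectations shows that $x_{ji}=E[\xi_{ji}]$ is feasible.

For the cost, summation by parts gives
$$\sum_i2^i\xi_{ji}=2^{\eta_j}+\sum_{\ell\ge\eta_j}2^\ell y_{j\ell}\le2^{\eta_j}+2\sum_\ell2^\ell(u_{j\ell}-1/m)^+ .$$
For many machines, $\sum_{\ell\ge i}2^\ell a_{i\ell}(p)\le3p$, so the last sum is at most $3S_j$. For few machines, $u_{j\ell}\le S_j/2^\ell$. So the $\ell$-th term is at most $\min\{2^\ell,S_j\}$, and it vanishes once $2^\ell\ge mS_j$. The sum is then at most $(3+\log_2m)S_j=O(L)S_j$. The claim follows from (9). □

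**LEMMA 4.3.** *One can compute phases $\varphi_j\in\{\eta_j,\dots,\ell^*\}$ with $\sum_jw_j2^{\varphi_j}=O(L^2)Z$ such that, for every $\ell<\ell^*$, the set $P_\ell=\{j:\varphi_j\le\ell\}$ satisfies*
$$\sum_{j\in P_\ell}E[a_{\varphi_j\ell}(p_j)]\le m+5 \tag{11}$$
*and*
$$\mu(P_\ell)\le10\cdot2^\lambda m\,2^\ell. \tag{12}$$

**PROOF.** If $\eta_j\le i<\ell^*$, then $\mu_j\le2^i$. So the coefficients of any variable $x_{ji}$ in the load constraints sum to at most $\sum_{\ell\ge i}\mu_j/2^\ell\le2$.

Compute an optimal vertex and fix its integral variables. Suppose that $F>0$ fractional variables remain. They occur in at most $F/2$ assignment constraints. Since the solution is a vertex, at least $F/2$ load constraints are present. In one of these, the coefficients of the fractional variables sum to at most 4. Delete this constraint and repeat. The objective value never increases, and a deleted constraint is violated by at most 4 in the end. This proves the cost bound and (11).

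For (12), first note that $\mu(P_\ell)\le n2^\ell$. If $\Delta<\infty$, let $s=(1+\Delta)\mu_j$. From $\min\{p,s\}\ge p-p^2/(4s)$ we get $E[\min\{p_j,s\}]\ge\frac34\mu_j$. For $\varphi_j=i\le\ell$ it follows that
$$E[\min\{p_j,2^i\}]\ge E[\min\{p_j,\mu_j\}]\ge\frac{3\mu_j}{4(1+\Delta)} .$$
By (11), the left-hand sides sum to at most $(m+5)2^i$ over the jobs with $\varphi_j=i$. Summing over $i\le\ell$ gives $\mu(P_\ell)\le10(1+\Delta)m2^\ell$. Finally, $\min\{1+\Delta,n/m\}\le2^\lambda$. □

Note that $P_\ell\subseteq A_\ell\setminus V_\ell$.

### 4.3 The policy

Phase $\ell$ begins with a *pause* of length $2^\ell$, during which no job is started. A *working period* follows. Whenever a machine is idle during the working period, the policy starts an admissible job on it, say the one of least index. The phase ends as soon as a machine is idle and no job is admissible.

In phase $\ell^*$, all unstarted jobs are admissible. In phase $\ell<\ell^*$, the admissible jobs are the unstarted jobs of $P_\ell$ that no *monitor* holds back. A job started in phase $\ell$ has $r_j\le2^\ell$, so the pauses ensure that release dates are respected.

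For many machines there are no monitors. For few machines there is one monitor for each $i<\ell^*$, and it operates from time 0 until the end of phase $i$. For a set $M$ of jobs and $j\notin M$, define the *potential* and the *price*
$$\Phi_i(M)=\frac1K\sum_{T\in\mathcal T_i}\ \prod_{k\in M}z_{ki}(T),\qquad \pi_i(j\mid M)=\Phi_i(M\cup\{j\})-\Phi_i(M).$$
Then $\Phi_i(\emptyset)=1$. Since all factors are at least 1, prices are nonnegative and nondecreasing in $M$. By (6),
$$\sum_{j\notin M}w_j\,\pi_i(j\mid M)\le W_i\,\Phi_i(M). \tag{13}$$

Put $\Gamma=4L+3$ and $\Lambda=4L\Gamma$. Let $\omega$ be the current weight of all unstarted jobs. The *quota* $q$ of monitor $i$ is the least number in $\{1,2,4,\dots,K^2\}$ with $\omega\le\Lambda W_iq$, or $K^2$ if there is no such number. It is computed at time 0 and after each start, and it never increases. The monitor is initially *active* and follows three rules.

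1. **Prices.** While active, it holds back each unstarted job $j$ with $\pi_i(j\mid M)>1/q$, where $M$ is the set of jobs currently in process.
2. **Lotteries.** Whenever the quota takes a new value $q<K^2$, possibly at time 0, it holds a lottery. Each unstarted job with $w_j\le\Lambda W_i$ is drawn independently with probability $\min\{1,2L/q\}$. If the drawn jobs weigh at most $6L\Lambda W_i$ in total, they are held back until the end of phase $i$. Otherwise the lottery is void.
3. **Retirement.** If, immediately after a start, $2q$ of the jobs in process were started under the same quota $q$, the monitor ceases to be active for good.

The first rule is the essential one. The other two prevent the loss of a factor $m$.

**LEMMA 4.4.** *Let $M$ be a set of jobs that are in process simultaneously. If monitor $i$ was operating and active at each of their starts, then $\Phi_i(M)\le\Gamma$.*

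**PROOF.** Insert the jobs of $M$ in the order of their starts. When $j$ was started, all earlier jobs of $M$ were in process. Since prices are monotone, inserting $j$ raises the potential by at most its price at that time. This price is at most $1/q$, where $q$ was the quota at that time. By Rule 3, at most $2q$ jobs of $M$ were started under quota $q$. There are $2L+1$ possible quotas, so $\Phi_i(M)\le1+2(2L+1)=\Gamma$. □

**LEMMA 4.5.** *In every realization, the weight $\omega_\ell$ of the jobs that are unstarted at the end of phase $\ell<\ell^*$ satisfies*
$$\omega_\ell\le2\,w(J\setminus P_\ell)+O(L^4)\sum_{i\ge\ell}W_i .$$

**PROOF.** For many machines, $\omega_\ell=w(J\setminus P_\ell)$. For few machines, each unstarted job of $P_\ell$ is held back by some monitor $i\ge\ell$.

Monitor $i$ holds at most $2L$ lotteries, and these account for weight $O(L^4)W_i$. By (13) and Lemma 4.4, its prices account for weight at most $\Gamma W_iq$. If $q=1$, this is $\Gamma W_i$. If $q>1$, then $\omega_\ell>\Lambda W_iq/2$, so $\Gamma W_iq\le\omega_\ell/(2L)$.

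A job of $P_\ell$ has $d_j\le2^\ell$, and it can have a positive price at monitor $i$ only if it lies in $B_i$. This forces $i<\ell+L$. So at most $L$ monitors hold back jobs of $P_\ell$ by their prices, and
$$\omega_\ell\le w(J\setminus P_\ell)+\tfrac12\omega_\ell+O(L^4)\sum_{i\ge\ell}W_i.\qquad□$$

### 4.4 The duration of a phase

Put
$$\rho=(K\Gamma)^{1/m}\exp\big(2\sqrt{\ln(K\Gamma)}\big).$$
The next lemma is the source of the exponent $1/m$.

**LEMMA 4.6.** *Suppose that there are few machines. Let $\ell<\ell^*$, and let $T\in\mathcal T_\ell$ with $T\ge\tau_\ell$. Let $\mathcal E$ be the event that $P_\ell$ contains exactly $m$ jobs that are $T$-long, and that these are in process simultaneously at some moment up to the end of phase $\ell$. Then*
$$\Pr[\mathcal E]\le(e\rho+1)\,b_\ell(T)/T .$$

**PROOF.** Write $z_j=z_{j\ell}(T)$, $h_j=h_j(T)$, and $b=b_\ell(T)$. Let $I$ be the set of $T$-long jobs in $P_\ell$. By (4) and the definition of $\tau_\ell$,
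$$h_T(A_\ell)\le1/K. \tag{14}$$
We split $\mathcal E$ into two cases.

*Case 1: monitor $\ell$ is active at the start of every job of $I$.* Lemma 4.4 gives $\prod_{j\in I}z_j\le K\Phi_\ell(I)\le K\Gamma$. We take a union bound over all $m$-element subsets of $A_\ell$ with this property. For any $\beta>0$, the probability of this case is at most
$$\sum_{\substack{I'\subseteq A_\ell,\ |I'|=m\\ \prod_{j\in I'}z_j\le K\Gamma}}\ \prod_{j\in I'}h_j\ \le\ \frac{(K\Gamma)^\beta}{m!}\Big(\sum_{j\in A_\ell}h_jz_j^{-\beta}\Big)^m. \tag{15}$$

For $z\ge1$, let $Q(z)$ be the total hazard of the jobs $j\in A_\ell$ with $z_j\le z$. By (7), (14), and Lemma 2.1(a),
$$Q(z)\le yz^{1/m},\qquad\text{where }y^m=e\,m!\,b/T .$$
Take $\beta=1/m+\gamma$ with $\gamma>0$. Then
$$\sum_{j\in A_\ell}h_jz_j^{-\beta}=\int_1^\infty\beta z^{-\beta-1}Q(z)\,dz\le\frac{y\beta}{\gamma}=y\Big(1+\frac1{\gamma m}\Big).$$
So (15) is at most $(K\Gamma)^{1/m+\gamma}e^{1/\gamma}\cdot e\,b/T$. For $\gamma=1/\sqrt{\ln(K\Gamma)}$, this equals $e\rho\,b/T$.

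*Case 2: monitor $\ell$ retires before the last job of $I$ starts.* At retirement, $2q$ machines process jobs started under some quota $q$. As $2q\le m\le K^2$, a lottery was held for $q$ before these jobs started.

Any job of $I$ started before that lottery is still in process at retirement, because it is in process when the last job of $I$ starts. There are thus at most $m-2q$ such jobs. So at least $2q$ jobs of $I$ were unstarted at the lottery.

At that time $\omega\le\Lambda W_\ell q$, so fewer than $q$ unstarted jobs had weight above $\Lambda W_\ell$. Hence at least $q$ jobs of $I$ took part in the lottery. It held none of them back, since all of them start by the end of phase $\ell$.

Condition on all processing times, which determines $I$, and on the history before a lottery with quota $q$. Suppose that at least $q$ jobs of $I$ take part in it. The probability that none of them is drawn is at most $e^{-2L}$. The drawn weight divided by $\Lambda W_\ell$ is a sum of independent $[0,1]$-valued variables with total mean at most $2L$. So the lottery is void with probability at most $e^{2(e-1)L-6L}\le e^{-2L}$.

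There are at most $2L$ lotteries. Given the processing times, Case 2 therefore has probability at most $4Le^{-2L}\le1/K$. It also requires $|I|=m$, which by (4) has probability at most $2^\ell/T$. So Case 2 has probability at most $2^\ell/(KT)\le b/T$. □

Let $D_\ell$ be the length of the working period of phase $\ell$. All machines are busy throughout this period.

**LEMMA 4.7.** *For every $\ell\le\ell^*$ we have $E[D_\ell]=O(\rho)\,2^\ell$.*

**PROOF.** For the last phase, $E[D_{\ell^*}]\le\mu(J)\le2^{\ell^*}$. So let $\ell<\ell^*$. All jobs processed up to the end of phase $\ell$ belong to $P_\ell$. In this proof, $T$ ranges over all powers of two from $2^{\ell+1}$ on.

Define $\nu(t)=m+5$ for $t<2^\ell$, and $\nu(t)=\sum_{j\in P_\ell}\Pr[p_j>t]$ for $t\ge2^\ell$. By (11), $\nu$ is nonincreasing and at most $m+5$. Markov's inequality, (12), and (1) give, for the scales beyond the window,
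$$\sum_{T>2^{\ell+K}}T\,\nu(T)^2\le\frac{\mu(P_\ell)^2}{2^{\ell+K}}\le\frac{100\,m^2}{K^2}\,2^\ell. \tag{16}$$

*Step 1: the truncated duration.* If there are many machines and $\varphi_j<\ell$, then $j$ was started before the pause of phase $\ell$. In that case put $p'_j=(p_j-2^\ell)^+$, and otherwise put $p'_j=p_j$. Job $j$ is processed for at most $p'_j$ time units in the working period. Therefore
$$D_\ell\ge t\quad\text{implies}\quad\sum_{j\in P_\ell}\min\{1,p'_j/t\}\ge m .$$

We have $\min\{p'_j,2^\ell\}\le2^\ell a_{\varphi_j\ell}(p_j)$ and $p'_j\le p_j$. So (11) gives
$$\sum_{j\in P_\ell}E[\min\{p'_j,t\}]\le\int_0^t\nu(s)\,ds\qquad\text{for }t\ge2^\ell. \tag{17}$$
By Lemma 2.1(c),
$$\Pr[D_\ell\ge t]\le2e\,G\Big(\frac1t\int_0^t\nu(s)\,ds\Big).$$
This also holds for $t<2^\ell$, where the right-hand side exceeds 1.

Let $\tau=\infty$ for many machines, and $\tau=K^3\tau_\ell$ for few machines. Integrating and applying Lemma 2.1(d) yields
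$$E[\min\{D_\ell,\tau\}]\le O(1)\Big(2^{\ell+1}+\sum_{T\le\tau}T\,G(\nu(T))\Big).$$
For $T\in\mathcal T_\ell$ we have $\nu(T)\le h_T(A_\ell\setminus V_\ell)$. So these terms sum to $O(2^\ell)$ by (8) and (5). The terms beyond the window sum to $O(2^\ell)$ by (16) and $G(x)\le2x^2/m^2$. Hence
$$E[\min\{D_\ell,\tau\}]=O(2^\ell). \tag{18}$$
This proves the lemma for many machines.

For few machines, classify each moment of the working period by the realized length of the shortest job in process. Let $D'$ be the total time during which this length is at most $\tau_\ell$. For $T\ge\tau_\ell$, let $D(T)$ be the total time during which it lies in $(T,2T]$. Then $D_\ell=D'+\sum_{T\ge\tau_\ell}D(T)$.

*Step 2: the term $D'$.* Let $X=\sum_{j\in P_\ell}\min\{1,p_j/\tau_\ell\}$. Since $D'\le\min\{D_\ell,\tau_\ell X\}$,
$$D'\le\min\{D_\ell,\tau\}+\tau_\ell\,(X-K^3)^+ .$$
By (17), $E[X]\le m+5$. Hence
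$$E[(X-K^3)^+]\le E[e^{X-K^3}]\le e^{2K^2+10-K^3}.$$
Lemma 2.1(a) gives $\tau_\ell\le2e\,m!\,K^m2^\ell\le2e\,K^{3K^2}2^\ell$. As $K\ge16$, the product of these two bounds is at most $2^\ell$. With (18) we obtain $E[D']=O(2^\ell)$.

*Step 3: the terms $D(T)$.* Let $N$ be the number of $T$-long jobs in $P_\ell$. At each moment counted by $D(T)$, exactly $m$ of these jobs are in process, and one of them has length at most $2T$. Therefore $D(T)\le2TN\cdot\mathbf 1[N\ge m]$.

For $T$ beyond the window, we use
$$E\big[N\cdot\mathbf 1[N\ge m]\big]\le\frac{E[N(N-1)]}{m-1}\le\frac{\nu(T)^2}{m-1}.$$
By (16) and $m\le K^2$, these terms contribute $O(2^\ell)$ in total.

Now let $T\in\mathcal T_\ell$. If $N=m$, the same $m$ jobs are in process at all moments counted by $D(T)$. Thus, with $\mathcal E$ as in Lemma 4.6,
$$D(T)\le2T\big(\mathbf 1[\mathcal E]+N\cdot\mathbf 1[N>m]\big).$$
The variable $N$ is dominated by $\mathrm{Poi}(h)$ with $h=h_T(A_\ell)$. So (4) and (14) give
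$$E\big[N\cdot\mathbf 1[N>m]\big]\le h\,G(h)\le\frac{2^\ell}{KT}\le\frac{b_\ell(T)}T .$$
Together with Lemma 4.6, this yields $E[D(T)]=O(\rho)\,b_\ell(T)$. Summing over the window and using (5) completes the proof. □

### 4.5 The performance guarantee

**THEOREM 4.1.** *Consider $m\ge2$ identical machines and jobs with arbitrary weights and release dates. Let the processing times be independent, with finite means, and given as in Section 2. Let $\lambda=\log_2(16+\min\{\Delta,n/m\})$. Then the policy of Section 4.3 is a randomized*
$$O\big(\lambda^{1/m}e^{3\sqrt{\ln\lambda}}\big)\text{-approximation}$$
*for the expected total weighted completion time.*

**PROOF.** Put $\omega_{-1}=w(J)$, which is at most $Z$ because all $\mu_j\ge1$. A job waits during phase $\ell$ only if it is unstarted at the end of phase $\ell-1$. So in every realization,
$$\sum_jw_jS_j\le\sum_{\ell=0}^{\ell^*}(2^\ell+D_\ell)\,\omega_{\ell-1}.$$
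The bound of Lemma 4.5 is deterministic. We may therefore substitute it before taking expectations. Lemma 4.7 then gives
$$\begin{aligned}\sum_jw_jE[S_j]&\le O(\rho)\Big(Z+\sum_{\ell<\ell^*}2^\ell\,w(J\setminus P_\ell)+L^4\sum_{\ell<\ell^*}2^\ell\sum_{i\ge\ell}W_i\Big)\\&\le O(\rho)\Big(Z+\sum_jw_j2^{\varphi_j}+L^4\sum_i2^iW_i\Big).\end{aligned}$$
By Lemma 4.3 and (3), this is $O(\rho L^5)Z$. Completion times add $\sum_jw_j\mu_j\le Z$.

We have $K=\Theta(\lambda)$ and $L,\Gamma=O(\ln\lambda)$. Hence $\sqrt{\ln(K\Gamma)}=\sqrt{\ln\lambda}+O(1)$, and
$$\rho L^5=O\big((\ln\lambda)^{11/2}\,\lambda^{1/m}e^{2\sqrt{\ln\lambda}}\big)=O\big(\lambda^{1/m}e^{3\sqrt{\ln\lambda}}\big).$$

The number $\ell^*$ is polynomial in the input size, and $K=O(\log n)$. So there are polynomially many scales and monitors, the linear program (10) has polynomial size, and each decision takes polynomial time. Appendix B shows that the values $h_j(T)$ and $c_j(T)$ may be replaced by rational approximations. □

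**COROLLARY 4.1.** *Under the assumptions of Theorem 4.1, there is a deterministic $O\big(m\,\lambda^{1/m}e^{3\sqrt{\ln\lambda}}\big)$-approximation.*

**PROOF.** For many machines the policy is already deterministic. For few machines, fix every quota at $m$ and omit Rules 2 and 3. The proof of Lemma 4.4 now gives $\Phi_i(M)\le2$. By (13), monitor $i$ holds back weight at most $2mW_i$, so Lemma 4.5 holds with $O(m)$ in place of $O(L^4)$. Case 2 of Lemma 4.6 does not arise, and the rest of the analysis is unchanged. □

## 5. CONCLUDING REMARKS

Both the polynomial dependence on $\Delta$ and the logarithmic barrier for fixed job orders can be overcome in polynomial time, in the presence of weights and release dates. The policy reacts to little information: it needs to know which jobs are unstarted or in process, but never how long a job has been running.

We do not obtain a constant guarantee. The two factors in our bound come from the choice of $\beta$ in (15). The factor $\lambda^{1/m}$ dominates for small $m$, and the factor $e^{O(\sqrt{\ln\lambda})}$ dominates once $m\ge\sqrt{\ln\lambda}$. We leave open whether either of them can be avoided in polynomial time.

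## APPENDIX

### A. PROOF OF LEMMA 2.1

Write $N=\mathrm{Poi}(x)$. Then $G'(x)=\Pr[N=m-1]=e^{-x}x^{m-1}/(m-1)!$.

(a) The median of $\mathrm{Poi}(m)$ is $m$. The first two upper bounds are Markov's inequality for $\binom Nm$ and for $N(N-1)$. The lower bound is $G(x)\ge\Pr[N=m]$. The last bound follows from Chernoff's bound $G(x)\le e^{m-x}(x/m)^m$.

(b) We have $xG'(x)=m\Pr[N=m]\le mG(x)$, which gives $G(\alpha x)\le\alpha^mG(x)$. The ratio $G/G'$ is a power series in $x$ with nonnegative coefficients, so $G'/G$ is nonincreasing.

Next, $E[N\cdot\mathbf 1[N\ge m]]=x\,(G(x)+G'(x))$, so $xG'/G=E[N\mid N\ge m]-x$. From $m$ on, consecutive Poisson probabilities have ratio at most $x/(m+1)$. Comparison with a geometric distribution gives $E[N\mid N\ge m]\le m+x/(m+1-x)$. For $x=m-u$ we conclude that
$$\frac{xG'(x)}{G(x)}\le u-1+\frac{m+1}{u+1}\le u-1+\frac mu .$$

(c) We may assume $x>0$. In the convex order, a $[0,1]$-valued variable is dominated by the Bernoulli variable with the same mean, and that in turn by the Poisson variable with the same mean. So $E[(X-s)^+]\le E[(N-s)^+]$ for all $s$.

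The sequence $\Pr[N\ge i]$, $i\in\mathbb Z$, is log-concave, being the tail of a log-concave distribution. With $r=\Pr[N\ge m+1]/G(x)\in(0,1)$, we therefore have $\Pr[N\ge m+i]\le r^iG(x)$ for all $i\in\mathbb Z$. For $\theta=\lfloor1/(1-r)\rfloor$,
$$\Pr[X\ge m]\le\frac{E[(N-m+\theta)^+]}{\theta}=\frac1\theta\sum_{i\ge1-\theta}\Pr[N\ge m+i]\le\frac{r^{1-\theta}}{\theta(1-r)}\,G(x).$$
Here $\theta(1-r)\ge\frac12$ and $r^{1-\theta}\le r^{-r/(1-r)}\le e$.

(d) Let $x_0=m-\sqrt{3m/2}$, so that $x_0>m/8$. Since $xG''/G'=m-1-x$, the function $G^{2/3}$ is convex wherever $3(m-1-x)\ge xG'/G$. By (b), with $u=m-x$, it suffices that $2(u-1)\ge m/u$. This holds for $x\le x_0$, because then $m/u\le2u/3$ and $u\ge\sqrt3$.

Let $f$ equal $G^{2/3}$ on $[0,x_0]$, and continue $f$ along its tangent up to $m+5$. Then $f$ is convex and increasing. By (b), its slope at $x_0$ is $O(m^{-1/2})$, so $f=O(1)$ on $[x_0,m+5]$. Moreover, $G(x_0)$ is bounded below by a positive absolute constant: it is positive for each $m$, and it has a positive limit by the central limit theorem. Thus $f^{3/2}$ and $G$ agree within absolute constant factors on $[0,m+5]$.

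Hardy's inequality [Hardy et al. 1952, Theorem 327] states that, for $g\ge0$ and $s>1$,
$$\int_0^\tau\Big(\frac1t\int_0^tg\Big)^sdt\le\Big(\frac s{s-1}\Big)^s\int_0^\tau g^s .$$
Jensen's inequality for $f$, followed by Hardy's inequality with $g=f\circ\nu$ and $s=3/2$, proves (d). □

### B. NUMERICAL PRECISION

The only irrational quantities that the algorithm needs are the hazards and the values $c_j(T)$. The numbers $\tau_\ell$ occur only in the analysis.

Let $\alpha=1+1/m$. Compute rational numbers $\tilde h_j(T)\in[h_j(T),\alpha h_j(T)]$. Make them nonincreasing in $T$ by taking the maximum over all scales from $T$ on, which keeps them in these intervals. Define the orders and the sums $\tilde H_j(T)$ from these numbers. Then compute rational values $c_j(T)$ between $TG(\tilde H_j(T))$ and $2TG(\tilde H_j(T))$. Truncated power series do all this in polynomial time.

In the proof of Theorem 3.1, the jobs completed by time $T$ now have approximate hazard at most $\alpha Y_m$. That proof therefore gives the inequality with $G(\tilde H_j/\alpha)$ on the left. By Lemma 2.1(b), $G(\tilde H_j)\le e\,G(\tilde H_j/\alpha)$. So only the constant in Corollary 3.1 changes.

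Section 4 uses three further properties of the hazards: they are at least the true hazards, they are nonincreasing in $T$, and they are at most 1 when there are many machines. All three are preserved. The upper bound on $c_j(T)$ is used there only to show $H_j(T')\ge m-\sigma$ in Lemma 4.1, where the estimate $b_\ell(T)/T\ge2e^{-K}$ absorbs the factor 2.
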